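# A dimension criterion for the consistency of the $k$-NN rule which is independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov reduced universal consistency of the $k$-nearest neighbour rule in a metric space to a bound on the density together with consistency in the separable subspaces, and later described the complete separable spaces in which the rule is universally consistent. We give a criterion for all metric spaces: besides the bound on the density, it is necessary and sufficient that every probability measure satisfy Stone's lemma outside sets of small measure. For complete spaces, separable or not, the second condition can be replaced by sigma-finite dimensionality, which can be tested on compact subspaces. For general spaces, the natural dimension condition asks that every probability measure live on a sigma-finite dimensional set. We show that its necessity is independent of ZFC. So is the equivalence of universal consistency with the strong Lebesgue–Besicovitch differentiation property.

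## 1. Introduction

Theorems about learning in a metric space are customarily stated for complete separable domains. Neither hypothesis is needed to define the $k$-nearest neighbour ($k$-NN) rule, and one may ask what each of them contributes.

For separability the answer is known. Say that a metric space has *small density* if its density is less than every real-valued measurable cardinal. Developing an example of Cérou and Guyader [CG], Pestov [P1] proved that the $k$-NN rule is universally consistent in a metric space $\Omega$ if and only if $\Omega$ has small density and the rule is universally consistent in every separable subspace of $\Omega$. Hanneke, Kontorovich, Sabato and Weiss [HKSW] showed that small density is exactly what is needed for some universally consistent rule to exist.

The learning rule appears on both sides of Pestov's equivalence. Question 6 of [P1] asks which separable spaces have the property. Question 5 asks whether sigma-finite dimensionality, in the sense of Nagata and Preiss, is determined by separable subspaces, either in general or for complete spaces.

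The closest result to ours is again due to Pestov [P2], and completes the work of [Pr2, AG, CG, CKP]. For a *complete separable* space, universal consistency is equivalent to sigma-finite dimensionality, and also to the strong Lebesgue–Besicovitch differentiation property. The general case does not follow, because consistency does not pass to the completion: it holds in a countable dense subset of $\ell^2$ and fails in $\ell^2$.

Our first result removes the learning rule from the right-hand side of the theorem of [P1], with no assumption on the space. A measure has the *Stone property* (Definition 2.3) if, after a small set of queries is discarded, no point is among the nearest neighbours of disproportionately many queries.

**Theorem 2.4.** *The $k$-NN rule is universally consistent in a metric space $\Omega$ if and only if $\Omega$ has small density and every Borel probability measure on $\Omega$ has the Stone property.*

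For complete spaces the measures can be removed as well.

**Theorem 4.2.** *For a complete metric space $\Omega$, the following are equivalent: (1) $\Omega$ is sigma-finite dimensional; (2) every compact subspace is sigma-finite dimensional; (3) the $k$-NN rule is universally consistent in every compact subspace. The rule is universally consistent in $\Omega$ if and only if these conditions hold and $\Omega$ has small density.*

Thus Question 5 has a positive answer for complete spaces. In general the answer is negative (Example 4.3).

An incomplete space may have a large part that no measure detects, so a dimension criterion for such spaces should refer to measures. Consider the following properties.

- **(C)** The $k$-NN rule is universally consistent in $\Omega$.
- **(L)** $\Omega$ has small density, and for every Borel probability measure $\mu$ and every $f\in L^1(\mu)$, the averages of $f$ over the balls $\bar B(x,r)$ tend to $f(x)$ as $r\downarrow0$, for $\mu$-almost every $x$.
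- **(N)** $\Omega$ has small density, and every Borel probability measure is concentrated on a set that is sigma-finite dimensional in $\Omega$.

Their equivalence would be the natural common extension of [P1] and [P2]. Our central result is that ZFC does not decide it.

**Theorem 5.5.** *The implications (N)$\Rightarrow$(L)$\Rightarrow$(C) hold for every metric space. There is a forcing extension in which the three properties are equivalent for all metric spaces. Under the Continuum Hypothesis, each of the two converse implications fails for some separable metric space.*

No large cardinals are involved. It is also undecidable whether universal consistency in a separable space can depend on the choice of the sequence $k_n$ (Corollary 5.6).

The counterexamples use Sierpiński sets. In the other direction we start from a construction of Preiss [Pr1], applied to the $k$-NN rule in [CG, CKP] and extended to complete separable spaces in [P2]. It yields a bad measure on a Cantor set in the completion of $\Omega$, and that Cantor set may miss $\Omega$ altogether. We randomize the construction so that all moments of the bad measure are absolutely continuous with respect to the powers of a given measure on $\Omega$. A set-theoretic principle, of the kind discovered by Rosłanowski and Shelah [RS], then provides a realization that lives on $\Omega$. This principle is only a tool here, and we make no priority claim for it. Its consistency, in the form we need, is proved in the Addendum.

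## 2. Learning rules

### 2.1. The $k$ nearest neighbour rule

Unless we say otherwise, a *measure* is a Borel probability measure. Open and closed balls are denoted $B(x,r)$ and $\bar B(x,r)$.

A learning problem is a pair $(\mu,\eta)$, where $\mu$ is the law of a datapoint $X$ and $\eta(x)=P[Y=1\mid X=x]$ gives the law of its label $Y\in\{0,1\}$. Given an i.i.d. sample $(X_i,Y_i)_{i\le n}$, let $\eta_n(x)$ be the mean label of the $k_n$ sample points nearest to $x$. Distance ties are broken in favour of the smaller $U_i$, where the $U_i$ are auxiliary independent uniform variables in $[0,1]$. The rule predicts $1$ if $\eta_n(x)\ge1/2$, and $0$ otherwise.

The rule is *consistent* if its expected error tends to the Bayes error $\int\min\{\eta,1-\eta\}\,d\mu$. The excess over the Bayes error is at most $2\,\mathbb E|\eta_n(X)-\eta(X)|$. A sequence $(k_n)$ is *admissible* if $k_n\to\infty$ and $k_n/n\to0$. *Universal consistency* means consistency for every problem and every admissible sequence.

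We use the following known facts.

**Theorem 2.1** ([MS], [P1]; see also [HKSW]). *If $\Omega$ has small density, then the support of every measure on $\Omega$ is separable and has full measure. If $\Omega$ does not have small density, then the $k$-NN rule is not universally consistent in $\Omega$.*

All measures below are concentrated on separable sets. If $X$ is a subspace of $Z$, the measures on $X$ correspond to the measures $\rho$ on $Z$ with outer measure $\rho^*(X)=1$: the set $B\cap X$ receives mass $\rho(B)$. Borel functions extend from $X$ to $Z$, and the correspondence changes neither averages over balls nor errors of the rule (compare [P1, Lemma 4.1]). We use it without further comment.

### 2.2. Neighbourhoods of a given mass

Fix a measure $\mu$. For $0<t<1$, let $r_t(x)$ be the least $r\ge0$ with $\mu(\bar B(x,r))\ge t$. Put
$$w_t(x,\cdot)=(1-\theta)\chi_{B(x,r_t(x))}+\theta\chi_{\bar B(x,r_t(x))},$$
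where $\theta\in[0,1]$ is least such that $\int w_t(x,y)\,d\mu(y)=t$. For a finite measure $\sigma$ and a bounded Borel function $f$, set
$$A_t\sigma(x)=\frac1t\int w_t(x,y)\,d\sigma(y),\qquad A_tf(x)=\frac1t\int w_t(x,y)f(y)\,d\mu(y).$$
The weight $w_t$ is non-decreasing in $t$. The value $A_tf(x)$ is a convex combination of the averages of $f$ over the open and the closed ball of radius $r_t(x)$. This radius tends to zero with $t$ when $x\in\operatorname{supp}\mu$.

The conditioning argument in the next proof is standard; see [CG, CD].

**Lemma 2.2.** *The rule is consistent for $(\mu,\eta)$, for all $\eta$ and all admissible $(k_n)$, if and only if $A_tf\to f$ in measure as $t\downarrow0$ for every bounded Borel function $f$.*

*Proof.* Fix $x$. The variables
$$T_i=\mu\big(B(x,d(x,X_i))\big)+U_i\,\mu\{y: d(x,y)=d(x,X_i)\}$$
are independent and uniform in $[0,1]$, and $P[T_i\le t\mid X_i]=w_t(x,X_i)$. Almost surely, the rule selects the $k_n$ indices with the smallest $T_i$. Let $T$ be the next smallest value. Its law does not depend on $x$, and $nT/k_n\to1$ in probability. Given $T=t$, the selected labels are independent Bernoulli variables with mean $A_t\eta(x)$. Hence
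$$\mathbb E|\eta_n(X)-\eta(X)|\le k_n^{-1/2}+\mathbb E\,\|A_T\eta-\eta\|_{L^1(\mu)},\tag{2.1}$$
which proves sufficiency.

Suppose that convergence fails for some $f$. By uniform approximation, it fails for an indicator $\chi_E$. Replacing $E$ by its complement if necessary, we find $\delta\in(0,1)$ and $t_j\downarrow0$ such that the sets
$$E_j=\{x\notin E: A_{t_j}\chi_E(x)>\delta\}$$
have measure greater than $\delta$. Let $\eta=1$ on $E$ and $\eta=1/2-\delta/8$ elsewhere. For $x\in E_j$ and $t_j\le t\le2t_j$, we have $A_t\chi_E(x)\ge\delta/2$, so $A_t\eta(x)\ge1/2+\delta/8$.

Choose increasing $n_j$ with $n_jt_j\to\infty$, and put $k_n=\lceil 3nt_j/2\rceil$ for $n_j\le n<n_{j+1}$. This sequence is admissible. At time $n_j$, the rule predicts $1$ with probability tending to one, uniformly on $E_j$. The excess error is therefore at least $\delta^2/4-o(1)$. $\square$

**Definition 2.3.** A measure $\mu$ on $\Omega$ has the *Stone property* if for every $\varepsilon>0$ there is $C<\infty$ such that, for each $t\in(0,1)$, some Borel set $G$ with $\mu(G)\ge1-\varepsilon$ satisfies
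$$\int_G w_t(x,y)\,d\mu(x)\le Ct\quad\text{for all }y\in\Omega.\tag{2.2}$$

With $G=\Omega$, this is the population form of the geometric lemma of C. J. Stone [St]. The integral over all of $\Omega$ is used in [GPWW], in the absence of ties, to give sufficient conditions for consistent regression. Our $G$ may depend on $t$, and $y$ need not lie in the support of $\mu$.

**Theorem 2.4.** *The $k$-NN rule is universally consistent in a metric space $\Omega$ if and only if $\Omega$ has small density and every measure on $\Omega$ has the Stone property.*

*Proof.* By Theorem 2.1 we may assume that $\Omega$ has small density.

*Sufficiency.* Let $f$ be bounded and Borel, and let $C$ correspond to $\varepsilon$. Choose a bounded continuous $g$ with $(C+1)\|f-g\|_1<\varepsilon$. By (2.2),
$$\int_G|A_t(f-g)|\,d\mu\le C\|f-g\|_1.$$
Also $A_tg\to g$ on the support of $\mu$. Thus $\limsup_{t\downarrow0}\|A_tf-f\|_1\le\varepsilon+2\varepsilon\|f\|_\infty$, and Lemma 2.2 applies.

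*Necessity.* Fix $\mu$ and $\varepsilon$. We claim that for some $C$,
$$\mu\{A_t\sigma>C\}\le\varepsilon\tag{2.3}$$
for all $t$ and all finitely supported probability measures $\sigma$ on $\Omega$.

If not, there are numbers $t_j$ and finitely supported measures $\sigma_j$ of total mass $2^{-j}$, $j\ge1$, such that $E_j=\{A_{t_j}\sigma_j>1\}$ has $\mu$-measure greater than $\varepsilon$. Necessarily $t_j\le2^{-j}$. Put $\rho=\frac12(\mu+\sum_j\sigma_j)$, and let $H$ be the countable set of atoms of $\rho$. If $x$ is an atom of $\mu$, then eventually $A_{t_j}\sigma_j(x)=\sigma_j\{x\}/\mu\{x\}$, which tends to zero. Hence $\mu(E_j\cap H)\to0$.

For $x\in E_j$ we have $\int w_{t_j}(x,y)\,d\rho(y)>t_j$. The functions $(1-\theta)\chi_{B(x,r)}+\theta\chi_{\bar B(x,r)}$ with a given centre form a chain. So the weight $w^\rho_{t_j}(x,\cdot)$ defined from $\rho$ is at most $w_{t_j}(x,\cdot)$, and
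$$A^\rho_{t_j}\chi_{\Omega\setminus H}(x)\le\frac1{2t_j}\int w_{t_j}(x,y)\,d\mu(y)=\frac12.$$
Since $\rho(E_j\setminus H)\ge\varepsilon/2-o(1)$, this contradicts Lemma 2.2 for $\rho$. The claim follows.

We finish with a device from the Nikishin–Maurey factorization theory [Ma]. Fix $t$. The set
$$\mathcal G=\Big\{g\in L^\infty(\mu):0\le g\le1,\ \int g\,d\mu\ge1-\varepsilon\Big\}$$
is convex and weak-star compact. The expression $\int g\,A_t\sigma\,d\mu$ is affine in each of $g$ and $\sigma$, and continuous in $g$. By (2.3), for each $\sigma$ it is at most $C$ for some $g\in\mathcal G$. By the minimax theorem [F], a single $g\in\mathcal G$ works for all $\sigma$. The set $G=\{g\ge1/2\}$ has measure at least $1-2\varepsilon$, and the choice $\sigma=\delta_y$ gives (2.2) with the constant $2C$. $\square$

## 3. Metric spaces and measures

### 3.1. Metric dimension

**Definition 3.1** ([Pr2]). A set $A\subseteq\Omega$ is *finite dimensional in $\Omega$* if there are $m$ and $s>0$ with the following property. Every finite family of closed balls with centres in $A$ and radii less than $s$ has a subfamily that covers all the centres and covers no point of $\Omega$ more than $m$ times. A countable union of such sets is *sigma-finite dimensional in $\Omega$*. A space is *sigma-finite dimensional* if it is so in itself.

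For $m\ge2$, an *$m$-flower over $A$* consists of points $x_1,\dots,x_m\in A$ and a *centre* $c\in\Omega$ such that
$$d(x_i,c)<d(x_i,x_j)\quad\text{whenever }i\ne j.$$
Its *size* is $\max_i d(x_i,c)$. A flower amounts to a family of closed balls with a common point, none of which contains the centre of another. By [CKP, Proposition 7.2], $A$ is finite dimensional in $\Omega$ if and only if, for some $m$ and $s>0$, there is no $m$-flower over $A$ of size less than $s$.

Flowers survive small perturbations. Therefore $A$ is finite dimensional in $\Omega$ exactly when its closure is, and exactly when its closure in the completion $\hat\Omega$ is finite dimensional in $\hat\Omega$.

The next lemma is essentially known [AG, CG]. We include a proof that does not involve completeness.

**Lemma 3.2.** *For every metric space, (N)$\Rightarrow$(L)$\Rightarrow$(C).*

*Proof.* Let $A$ be closed and finite dimensional, with constants $m,s$ as in Definition 3.1. Let $0\le g\in L^1(\mu)$ and $a>0$. Denote by $E$ the set of $x\in A\cap\operatorname{supp}\mu$ for which some closed ball $B_x$ around $x$, of radius less than $s$, satisfies $\int_{B_x}g\,d\mu>a\mu(B_x)$. We may take the radius rational, and so choose it measurably. Put $E_\varepsilon=\{x\in E:\mu(B_x)\ge\varepsilon\}$.

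Let $\mu_n$ be the empirical measure of a sample $X_1,\dots,X_n$. By Hoeffding's inequality and the union bound, with probability tending to one we have $\mu_n(B_{X_i})\le2\mu(B_{X_i})$ for all $X_i\in E_\varepsilon$. Passing to a subfamily of these balls as in Definition 3.1, we obtain
$$\mu_n(E_\varepsilon)\le2\sum\mu(B_{X_i})\le2m\|g\|_1/a.$$
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $\mu(E)\le2m\|g\|_1/a$. This weak maximal inequality, together with the density of bounded continuous functions in $L^1(\mu)$, gives differentiation almost everywhere on $A$. Hence (N) implies (L).

Under (L), averages over open balls converge too, so $A_tf\to f$ almost everywhere. Now (C) follows from Lemma 2.2. $\square$

**Example 3.3** (spaces of words). Take any set of finite and infinite words in some alphabet. For distinct words $a,b$, let $\ell(a,b)$ be the length of their longest common initial segment. Define
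$$d(a,b)=\begin{cases}\frac34\,2^{-\ell(a,b)}&\text{if one word is an initial segment of the other,}\\ 2^{-\ell(a,b)}&\text{otherwise.}\end{cases}$$
This is a metric. Indeed, for three distinct words, either all three values of $\ell$ equal some $l$, or, after renaming, $\ell(a,b)>\ell(a,c)=\ell(b,c)$. In the first case all three distances lie between $\frac34 2^{-l}$ and $2^{-l}$. In the second, $d(a,c)=d(b,c)>d(a,b)$.

If a finite word $v$ belongs to the space, then words that continue $v$ by pairwise different letters form a flower with centre $v$ and size $\frac34 2^{-|v|}$.

### 3.2. Trees of flowers

A *thick $m$-flower* consists of a centre $c\in\Omega$ and non-empty closed *petals* $A_1,\dots,A_m\subseteq\hat\Omega$, at positive distances from each other, such that every choice of points $x_i\in A_i$ gives a flower with centre $c$. Its *size* is the supremum of the sizes of these flowers. Its *gap* is the least distance between two petals.

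Any flower in $\hat\Omega$ of size less than $s$ can be made thick, keeping the size less than $s$. It suffices to move the centre slightly into $\Omega$ and to replace the points by small closed balls.

**Definition 3.4.** Let $m_l\ge2$ for $l\ge1$, and consider finite words whose $l$-th letter lies in $\{1,\dots,m_l\}$. A *tree of flowers of type $(m_l)$* assigns to each word $v$ of length $l-1$ a thick flower $(c_v;A_{v1},\dots,A_{vm_l})$ such that:

- the petals lie in $A_v$, if $v$ is non-empty;
- the size is less than $2^{-l}$, and less than the gaps of the flowers assigned to the proper initial segments of $v$.

Put $N_l=m_1\cdots m_l$ and $N_0=1$. The petals along each branch shrink to a point of $\hat\Omega$, and these points form a Cantor set $K$. The *measure of the tree* is the non-atomic measure $\nu$ on $K$ with $\nu(A_v)=1/N_{|v|}$.

The following lemma is the argument of [Pr1, CG, P2], stated for outer measure.

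**Lemma 3.5.** *For every admissible $(k_n)$ there is a type $(m_l)$ with the following property. Suppose that $X\subseteq\hat\Omega$ contains all the centres of a tree of this type, and that $\nu^*(X)=1$. Then the $k_n$-NN rule is inconsistent for some problem in $X$ with Bayes error zero.*

*Proof.* Given $m_1,\dots,m_{l-1}$, put $p_l=2^{-l-1}/N_{l-1}$. Choose $n_l>n_{l-1}$ with $k_{n_l}\le n_lp_l/2$, and then $m_l\ge2$ with $n_l/N_l\le1/l$. Note that $n_lp_l\to\infty$.

For a tree of this type, the formula
$$\rho=\frac12\nu+\sum_{l\ge1}p_l\sum_{|v|=l-1}\delta_{c_v}$$
defines a measure on $X$. Label the centres $1$ and all other points $0$.

Let $x\in K\cap A_{vi}$, where $|v|=l-1$, and let $B=\bar B(x,d(x,c_v))$. This ball meets no petal of level $l$ other than $A_{vi}$. For petals of the same flower this is the flower inequality, and for the others it follows from the condition on gaps. Thus $\rho(B)\ge p_l$, while the points of $B$ labelled $0$ have mass at most $1/N_l$.

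By Chebyshev's inequality and the union bound, with probability at least $1-4/(n_lp_l)-1/l$, a sample of size $n_l$ has at least $k_{n_l}$ points in $B$, and all its points in $B$ are labelled $1$. The rule then predicts $1$ at $x$. But $\nu$-almost every $x$ is labelled $0$. The expected error at time $n_l$ is therefore at least $1/2-o(1)$. $\square$

A *random measure* on a Polish space $Z$ is a Borel map $\xi\mapsto\nu_\xi$ from a standard Borel probability space to the space of measures on $Z$. Its *$n$-th moment* is the measure $\mathbb E\,\nu_\xi^{\otimes n}$ on $Z^n$.

**Proposition 3.6.** *Let $\mu$ be a measure on $\hat\Omega$, concentrated on a closed separable set $Z$ and vanishing on all closed sets that are finite dimensional in $\hat\Omega$. For every type $(m_l)$ there is a random tree of flowers of that type, with petals in $Z$, whose measure $\nu$ satisfies*
$$\mathbb E\,\nu^{\otimes n}\ll\mu^{\otimes n}\quad\text{for all }n.$$

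*Proof.* Singletons are finite dimensional, so $\mu$ is non-atomic.

Let $A\subseteq Z$ be Borel with $\mu(A)>0$, and let $m\ge2$ and $s>0$. Choose a compact set $A'\subseteq A$ of positive measure in which every non-empty relatively open set has positive measure. As $A'$ is not finite dimensional, there is an $m$-flower over $A'$ of size less than $s$. Thicken it and intersect the petals with $A'$. By non-atomicity, we can shrink the petals to compact sets of *equal* positive measure. A maximal family of such thick flowers in $A$, with all petals disjoint, is countable and covers $A$ up to a null set.

Fix such a family $\mathcal F(Z)$ with $m=m_1$ and $s=1/2$. Recursively, for every petal $A$ obtained at level $l-1$, fix such a family $\mathcal F(A)$ with $m=m_l$ and with $s$ as small as Definition 3.4 requires. Only countably many sets $A$ arise.

Independently for each $A$, choose a flower $F\in\mathcal F(A)$ with probability $\mu(\bigcup F)/\mu(A)$, where $\bigcup F$ is the union of its petals. Following the choices from $Z$ downwards gives a tree of flowers, whose measure $\nu$ depends continuously on the choices. Following them from a petal $A$ gives, in the same way, a random measure $\nu_A$ on $A$.

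Write $\mu_A$ for $\mu$ conditioned on $A$. We claim that $\mathbb E\nu_A=\mu_A$. The petals of $F$ have equal measure, so the arithmetic mean of their conditional measures is $\mu_{\bigcup F}$. The expectation of this measure over $F\in\mathcal F(A)$ is $\mu_A$. By induction, the arithmetic mean of the conditional measures of the petals selected $j$ levels below $A$ has expectation $\mu_A$. These means converge weakly to $\nu_A$, which proves the claim.

Now condition on the choices that determine the $N_l$ selected petals of level $l$. We have
$$\nu^{\otimes n}=N_l^{-n}\sum\nu_{A_1}\otimes\dots\otimes\nu_{A_n},$$
the sum being over $n$-tuples of those petals. If the $A_i$ are distinct, the factors are independent, so the product has expectation $\mu_{A_1}\otimes\dots\otimes\mu_{A_n}\ll\mu^{\otimes n}$. The tuples with a repetition contribute mass at most $n^2/N_l$. Every $\mu^{\otimes n}$-null Borel set thus has $\mathbb E\nu^{\otimes n}$-measure at most $n^2/N_l$. Let $l\to\infty$. $\square$

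## 4. Learning and non-separability

For separable spaces, the next lemma follows from the Lindelöf property, as noted in [P2]. In general we borrow from the usual proof that metric spaces are paracompact.

**Lemma 4.1.** *In any metric space $\Omega$, the union $O$ of all open sets that are sigma-finite dimensional in $\Omega$ is sigma-finite dimensional in $\Omega$.*

*Proof.* Well-order these open sets as $(U_\alpha)$, and put
$$F_{\alpha,n}=\{x: B(x,1/n)\subseteq U_\alpha\}\setminus\bigcup_{\beta<\alpha}U_\beta.$$
These sets cover $O$. For a fixed $n$, they are at distance at least $1/n$ from each other.

Write $U_\alpha=\bigcup_{j\ge2}A_{\alpha,j}$, allowing empty terms, so that there is no $j$-flower over $A_{\alpha,j}$ of size less than $1/j$. Set $E_{n,j}=\bigcup_\alpha(F_{\alpha,n}\cap A_{\alpha,j})$. The points of a flower over $E_{n,j}$ of size less than $1/(2n)$ all lie in one term of this union. So there is no $j$-flower over $E_{n,j}$ of size less than $\min\{1/j,1/(2n)\}$. The countably many sets $E_{n,j}$ cover $O$. $\square$

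**Theorem 4.2.** *For a complete metric space $\Omega$, the following are equivalent.*

1. *$\Omega$ is sigma-finite dimensional.*
2. *Every compact subspace of $\Omega$ is sigma-finite dimensional.*
3. *The $k$-NN rule is universally consistent in every compact subspace of $\Omega$.*

*The rule is universally consistent in $\Omega$ if and only if these conditions hold and $\Omega$ has small density.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Lemma 3.2.

Suppose that (1) fails. By Lemma 4.1, the closed set $Y=\Omega\setminus O$ is non-empty. If $U$ is open and $U\cap Y$ is finite dimensional in $\Omega$, then $U$ is sigma-finite dimensional in $\Omega$, so $U\cap Y=\emptyset$. Thus over every non-empty relatively open subset of $Y$ there are arbitrarily small $m$-flowers, for every $m$.

We can therefore construct recursively a tree of flowers of any type, whose petals are intersections of $Y$ with closed balls centred in $Y$. Let $X$ consist of its Cantor set $K$ and its centres. There are finitely many centres at level $l$, all within $2^{-l}$ of $K$, so $X$ is compact. By Lemma 3.5, (3) fails.

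Finally, universal consistency in $\Omega$ implies (3), and it implies small density by Theorem 2.1. Conversely, (1) and small density give (N), hence (C). $\square$

**Example 4.3.** Completeness cannot be dropped, even if "compact" is replaced by "separable". We adapt a space of A. H. Stone [S]. For every countable limit ordinal $\alpha$, choose an increasing sequence $x_\alpha$ of ordinals with supremum $\alpha$. Let $\Omega$ consist of all the $x_\alpha$ and all finite words in the alphabet $\omega_1$, with the metric of Example 3.3.

The letters used in a separable subspace are bounded by a countable ordinal. So every separable subspace is countable, and hence sigma-finite dimensional. The density is $\aleph_1$, which is small by Ulam's theorem. Thus (N) holds, and the rule is universally consistent in $\Omega$.

Suppose that $\Omega$ is sigma-finite dimensional. Then some set $A$, with no $m$-flower of size less than $s$, contains $x_\alpha$ for a stationary set of $\alpha$. Take $l$ with $2^{-l}<s$. By Fodor's lemma, applied $l$ times, uncountably many of these $x_\alpha$ share their first $l$ letters. In the tree of their initial segments, every node has fewer than $m$ immediate successors, since otherwise we would get a forbidden flower. This tree is countable, so its letters are bounded below $\omega_1$. That contradicts $\sup x_\alpha=\alpha$.

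## 5. Learning and incompleteness

Consider the following statement.

**(T)** *Let $\mu$ be a non-atomic measure on a Polish space $Z$, and let $(\nu_\xi)$ be a random measure on $Z$ with $\mathbb E\,\nu_\xi^{\otimes n}\ll\mu^{\otimes n}$ for all $n$. If $X\subseteq Z$ and $\mu^*(X)=1$, then $\nu_\xi^*(X)=1$ for some $\xi$.*

It holds in a forcing extension, by Proposition A.7.

**Proposition 5.1.** *Assume (T). If $\Omega$ has small density and does not satisfy (N), then for every admissible $(k_n)$ the rule is inconsistent for some problem in $\Omega$ with Bayes error zero. If every measure on $\Omega$ is concentrated on a sigma-compact set, then (T) is not needed.*

*Proof.* Let $\mu_0$ violate (N). Among countable unions of closed finite dimensional sets, choose one of maximal $\mu_0$-measure. Let $\mu$ be $\mu_0$ conditioned on its complement. Then $\mu$ vanishes on all closed finite dimensional sets, and this remains true when we view $\mu$ as a measure on $\hat\Omega$. Its support $Z$ in $\hat\Omega$ is Polish, and $\mu^*(\Omega\cap Z)=1$.

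Apply Proposition 3.6 to the type given by Lemma 3.5. By (T), some realization of the random tree satisfies $\nu^*(\Omega\cap Z)=1$. Its centres lie in $\Omega$, so Lemma 3.5 applies with $X=\Omega$.

If $\mu$ is concentrated on a sigma-compact subset of $\Omega$, then so is almost every realization of $\nu$, because $\mathbb E\nu\ll\mu$. $\square$

In the next three examples we assume the Continuum Hypothesis (CH). A non-zero, non-atomic, sigma-finite Borel measure $\kappa$ on a Polish space then has a *Sierpiński set* $S$ of full outer measure. This means that $S$ meets every Borel set of positive measure, and meets every null set in a countable set. To construct $S$, list the Borel null sets and the compact sets of positive measure in type $\omega_1$, and pick a point of the $\alpha$-th compact set outside the first $\alpha$ null sets.

Every measure on $S$, or on the union of $S$ with a countable set, has the form
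$$\rho=g\kappa+(\text{a purely atomic measure}),\tag{5.1}$$
since its non-atomic part vanishes on $\kappa$-null sets.

**Example 5.2** ((L) without (N)). Let $\kappa$ be Haar measure on the Heisenberg group $\mathbb H$ with the Korányi metric, and let $\Omega=S$.

The measure $\kappa$ is doubling. Hence, for $\rho$ as in (5.1) and $f\in L^1(\rho)$, the ratios
$$\frac{\rho(\bar B(x,r))}{\kappa(\bar B(x,r))}\quad\text{and}\quad\frac{\int_{\bar B(x,r)}f\,d\rho}{\kappa(\bar B(x,r))}$$
tend $\kappa$-almost everywhere to $g(x)$ and $f(x)g(x)$. Differentiation at atoms is automatic. So (L) holds.

For every $m$, the group contains an $m$-flower $x_1,\dots,x_m$ [KR, SW]. Left translations are isometries, and the dilation $D_r$ multiplies distances by $r$. If $A\subseteq\mathbb H$ is Borel and $0<\kappa(A)<\infty$, then continuity of translation in $L^1(\kappa)$ gives
$$\kappa\{p: p\,D_r(x_i)\in A\text{ for all }i\}\to\kappa(A)\quad\text{as }r\downarrow0.$$
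Thus there are arbitrarily small $m$-flowers over $A$. Since $\hat\Omega=\mathbb H$, every set that is finite dimensional in $\Omega$ has null closure in $\mathbb H$. A probability measure equivalent to $\kappa$ therefore induces a measure on $\Omega$ that violates (N).

**Example 5.3** ((C) without (L)). Let $K=\prod_{l\ge1}\{0,1,\dots,l\}$, let $\kappa$ be the product of the uniform measures, and let $S\subseteq K$ be as above. Let $H$ consist of those finite initial segments of elements of $K$ that end in $0$. Give $Z=K\cup H$ the metric of Example 3.3, and put $\Omega=S\cup H$.

For $x\in K$, write $x|l$ for its initial segment of length $l$. The ball $Z_l(x)=\bar B(x,2^{-l})$ consists of the words beginning with $x|l$, and has $\kappa$-measure $1/(l+1)!$. There is a ball around $x$ strictly between $Z_{l+1}(x)$ and $Z_l(x)$ only when $x|l\in H$. In that case it is $Z_{l+1}(x)\cup\{x|l\}$.

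*Property (L) fails.* Let $\sigma$ give mass $1/(l+2)!$ to each of the $l!$ words of length $l$ in $H$. Its total mass is $1/2$, so $\rho=\frac23(\kappa+\sigma)$ is a measure on $\Omega$. By the second Borel–Cantelli lemma, $\kappa$-almost every $x$ has $x_l=0$ for infinitely many $l$. For each such $l$, the $\rho$-average of $\chi_H$ over $Z_{l+1}(x)\cup\{x|l\}$ is at least $1/2$, although $\chi_H(x)=0$.

*Property (C) holds.* Let $\rho$ be any measure on $\Omega$, written as in (5.1), and let $f$ be bounded and Borel. We verify the condition of Lemma 2.2 for $\rho$. At an atom, $A_tf(x)=f(x)$ for small $t$.

The sets $Z_l(x)$, together with the singletons of words shorter than $l$, form refining partitions that generate the Borel sets. By martingale convergence, for $g\kappa$-almost every $x$, the $\rho$-averages of $f$ over $Z_l(x)$ tend to $f(x)$, and
$$(l+1)!\,\rho(Z_l(x))\to g(x)\in(0,\infty).$$
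Define $L=L(t)$ by $1/(L+2)!<t\le1/(L+1)!$. For such an $x$ and all small $t$,
$$\rho(Z_{L+2}(x))<t<\rho(Z_{L-1}(x)).$$
The open and the closed ball of radius $r_t(x)$ therefore lie between $Z_{L+2}(x)$ and $Z_{L-1}(x)$. Both have the form $Z_l(x)$, unless one of $x|(L-1)$, $x|L$, $x|(L+1)$ belongs to $H$. This exception has $\kappa$-measure at most $3/L$, so its $g\kappa$-measure tends to zero. Hence $A_tf\to f$ in measure.

**Example 5.4** (dependence on $k_n$). Modify Example 5.3 by letting $H$ consist of all initial segments whose length is a power of $10$.

Let $l$ be such a length and $t=2/(l+2)!$. For the measure $\kappa$, we have $w_t(x,x|l)=1$ for every $x\in S$, because the closed ball around $x$ through $x|l$ has measure $t/2$. Summing (2.2) over the $(l+1)!$ words of length $l$ gives $\kappa(G)\le2C/(l+2)$. Thus $\kappa$ lacks the Stone property. By Theorem 2.4, the rule is inconsistent for some problem and some admissible sequence.

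Now put $t_j=1/(5\cdot10^j+1)!$, choose increasing $n_j$ with $n_jt_j\to\infty$, and let $k_n=\lceil nt_j\rceil$ for $n_j\le n<n_{j+1}$. If $t_j/2\le t\le2t_j$, none of $L(t)-1$, $L(t)$, $L(t)+1$ is a power of $10$. The argument of Example 5.3 shows that, for every measure, $A_tf\to f$ almost everywhere as $t\downarrow0$ through these intervals. By (2.1), the rule with this admissible sequence is consistent for every problem.

**Theorem 5.5.** *The implications (N)$\Rightarrow$(L)$\Rightarrow$(C) hold for every metric space. There is a forcing extension in which the three properties are equivalent for all metric spaces. Under CH, each of the two converse implications fails for some separable metric space.*

*Proof.* The first assertion is Lemma 3.2. The second follows from Theorem 2.1 and Propositions 5.1 and A.7. The third follows from Examples 5.2 and 5.3. $\square$

**Corollary 5.6.** *If ZFC is consistent, then each of the following statements is independent of ZFC.*

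1. *For every metric space, (C) is equivalent to (N).*
2. *For every metric space, (C) is equivalent to (L).*
3. *For every metric space, (L) is equivalent to (N).*
4. *In every separable metric space, if some admissible sequence makes the $k$-NN rule consistent for all problems, then every admissible sequence does.*

*Proof.* Only (4) remains. Under (T), its hypothesis implies (N) by Proposition 5.1, and hence (C). Under CH, Example 5.4 refutes it. $\square$

## Addendum: the consistency of (T)

Rosłanowski and Shelah [RS] obtained a statement similar to (T), for measures carried by graphs of continuous functions, by means of creature forcing. We follow their overall plan, which is to add suitable measures generically while preserving outer measure. Our conditions are sets that are positive for a family of measures, in the manner of Zapletal's work on ideals and capacities [Z]. Borel sets and maps are reinterpreted in extensions through their codes.

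Let $\lambda$ be the coin-tossing measure on $2^\omega$, and let $\mathcal M$ be the compact metrizable space of all measures on $2^\omega$. For a finite Borel measure $P$ on $\mathcal M$, put
$$M_nP=\int\nu^{\otimes n}\,dP(\nu).$$
Call $P$ *smooth* if $M_nP\ll\lambda^{\otimes n}$ for all $n$. Restrictions and finite sums of smooth measures are smooth. For $S\subseteq\mathcal M\times2^\omega$, write $S^y=\{\nu:(\nu,y)\in S\}$. The symbol $\|\cdot\|$ denotes total variation.

Let $Q$ consist of the compact sets $K\subseteq\mathcal M$ with $P(K)>0$ for some smooth $P$, ordered by inclusion. A Borel set of positive measure for a smooth $P$ contains conditions of arbitrarily small diameter. Hence a generic filter $G$ determines a unique measure $\nu_G$ belonging to all its members. Any finite set of conditions is predense below its union.

**Lemma A.1.** *Let $D\subseteq Q$ be dense and open, let $P$ be a smooth probability measure concentrated on a Borel set $B$, and let $S\subseteq\mathcal M\times2^\omega$ be Borel. For all $n\ge1$ and $\varepsilon>0$ there is a smooth probability measure $P'$, concentrated on a finite disjoint union of members of $D$ contained in $B$, such that*
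$$\|M_nP'-M_nP\|+\int|P'(S^y)-P(S^y)|\,d\lambda(y)<\varepsilon.$$

*Proof.* To each finite smooth $P'$ associate the pair
$$\Phi(P')=\big(dM_nP'/d\lambda^{\otimes n},\ y\mapsto P'(S^y)\big)\in L^1(\lambda^{\otimes n})\oplus L^1(\lambda).$$
The pairs arising from measures concentrated on finite unions of members of $D$ inside $B$ form a convex cone. Suppose that $\Phi(P)$ is outside its closure. By the Hahn–Banach theorem, some functional, given by bounded Borel functions $(f,h)$, is positive at $\Phi(P)$ and non-positive on the cone. Its value at $\Phi(P')$ is $\int\varphi\,dP'$, where
$$\varphi(\nu)=\int f\,d\nu^{\otimes n}+\int h(y)\chi_S(\nu,y)\,d\lambda(y).$$
The set $B\cap\{\varphi>0\}$ has positive $P$-measure, so it contains a member of $D$. A non-zero smooth $P'$ on that member has $\int\varphi\,dP'>0$, a contradiction.

Thus $\Phi(P)$ can be approximated from the cone. By inner regularity and the openness of $D$, the finitely many conditions can be made disjoint at an arbitrarily small loss of mass. The total mass is close to $1$, so we can normalize. $\square$

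**Lemma A.2.** *Let $P_j$ be smooth probability measures with*
$$\|M_jP_{j+1}-M_jP_j\|\le2^{-j}\quad(j\ge1).\tag{A.1}$$
*Then every weak limit point $P_\infty$ of $(P_j)$ is smooth.*

*Proof.* For $j\ge n$, the measure $M_nP$ is a marginal of $M_jP$. So $(M_nP_j)_j$ converges in norm to an absolutely continuous measure. Since $\nu\mapsto\nu^{\otimes n}$ is continuous, this limit is $M_nP_\infty$. $\square$

Let $\dot f$ be a name for a sequence of clopen subsets of $2^\omega$. A condition $K$ *reads* $\dot f$ if there is a sequence $f_\nu(k)$, $k\in\omega$, of clopen sets, each locally constant as a function of $\nu\in K$, such that $K$ forces $\dot f=f_{\nu_G}$. A finite disjoint union of conditions reading $\dot f$ also reads it.

**Lemma A.3.** *The conditions reading $\dot f$ form a dense open set.*

*Proof.* Openness is clear. Start with a condition $K_0$ and a smooth probability measure $P_1$ on it. By Lemma A.1, choose recursively $K_j\subseteq K_{j-1}$, a finite disjoint union of conditions deciding $\dot f(j-1)$, and $P_{j+1}$ concentrated on $K_j$, subject to (A.1). The set $K=\bigcap K_j$ carries $P_\infty$, so it is a condition by Lemma A.2. Define $f_\nu(j-1)$ as the value decided by the piece of $K_j$ containing $\nu$. A generic filter containing $K$ contains exactly one piece of each $K_j$, so $K$ forces $\dot f=f_{\nu_G}$. $\square$

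We always use readings of this form, in which each value $f_\nu(k)$ is a value of $\dot f(k)$ decided by some condition.

**Lemma A.4.** *If $X\subseteq2^\omega$ and $\lambda^*(X)=1$, then $Q$ forces $\nu_G^*(X)=1$.*

*Proof.* Otherwise there are $\delta>0$, a name $\dot f$, and a condition $K$ reading $\dot f$, which forces that $\bigcup_k\dot f(k)$ contains $X$ and has $\nu_G$-measure at most $1-\delta$. Let $P$ be a smooth probability measure on $K$.

For $P$-almost every $\nu$ we have $\nu(\bigcup_kf_\nu(k))\le1-\delta$. If not, then for some $j$ the inequality $\nu(\bigcup_{k\le j}f_\nu(k))>1-\delta$ would hold throughout a subcondition of $K$, which would force it for $\nu_G$.

Consider the compact set $S=\{(\nu,x):\nu\in K,\ x\notin\bigcup_kf_\nu(k)\}$. Disintegrate the measure $P(d\nu)\,\nu(dx)$ over $x$, as $P_x(d\nu)\,M_1P(dx)$. Then
$$\int P_x(S^x)\,dM_1P(x)\ge\delta.$$
The measures $M_nP_x$ form a disintegration of $M_{n+1}P$ over the first coordinate. Since $M_{n+1}P$ has a density, they are absolutely continuous for $M_1P$-almost every $x$.

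Consequently, $P_x$ is smooth and $P_x(S^x)>0$ for all $x$ in some Borel set of positive $M_1P$-measure. That set has positive $\lambda$-measure, so it contains a point $x\in X$. Then $S^x$ is a condition below $K$ forcing $x\notin\bigcup_k\dot f(k)$, a contradiction. $\square$

To iterate $Q$ we need a preservation theorem. A *test* is a sequence $f$ of clopen sets with $\lambda(f(k))\le2^{-k}$. Write $f\,R_j\,z$ if $z\notin f(k)$ for all $k\ge j$. A point $z\in2^\omega$ is *random over* a countable model $N$ if it lies in no Borel null set from $N$. Equivalently, every test $f\in N$ satisfies $f\,R_j\,z$ for some $j$.

Tests $f_1^*,\dots,f_r^*$ *interpret* names of tests $\dot f_1,\dots,\dot f_r$ under $p$ if there are conditions $p\ge p_0\ge p_1\ge\cdots$ such that $p_n$ forces $\dot f_i|n=f_i^*|n$ for all $i$.

A forcing is *preserving* if the following holds for large regular $\chi$. Whenever a countable $N\prec H(\chi)$ contains the forcing, $p$, the names and their interpretations under $p$, and $z$ is random over $N$, some $N$-generic $q\le p$ forces that:

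- $z$ is random over $N[G]$;
- $f_i^*\,R_j\,z$ implies $\dot f_i\,R_j\,z$, for all $i,j$.

**Theorem A.5** (Shelah; see [G] and [GK, Theorem 2.4]). *A countable support iteration of proper preserving forcings has a dense subforcing that is preserving.*

We recall why such an iteration keeps the equality $\lambda^*(X)=1$ for every set $X$ of the ground model. Suppose that $p$ forces $X\subseteq\dot U$, where $\dot U$ is open and $\lambda(\dot U)<1$. Using the Lebesgue density theorem, strengthen $p$, pass to a cylinder and rescale, so that $\lambda(\dot U)\le1/4$. Then $\dot U=\bigcup_{k\ge2}\dot f(k)$ for a name of a test $\dot f$. Take an interpretation $f^*$ under $p$, and a model $N$ containing these objects. Some $z\in X$ is random over $N$ and avoids $\bigcup_{k\ge2}f^*(k)$, a set of measure at most $1/2$. A condition below $p$ then forces $z\notin\dot U$, which is impossible.

The same conclusion holds for any non-atomic measure on $2^\omega$ from the ground model. Indeed, it is Borel isomorphic to $\lambda$ [K, 17.41], and the isomorphism remains one in the extension.

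**Lemma A.6.** *The forcing $Q$ is proper and preserving.*

*Proof.* Let $N,p,\dot f_i,f_i^*,z$ be as in the definition. By elementarity we may take the witnessing sequence $(p_n)$ in $N$. Working in $N$, choose for every $n$ a condition $K_n\subseteq p_n$ reading all the $\dot f_i$, and a smooth probability measure $\Pi_n$ on $K_n$. The compact set
$$T_n=\{(\nu,y):\nu\in K_n,\ y\notin f_{i,\nu}(k)\text{ for all }i\le r,\ k\ge n\}$$
has $\Pi_n\otimes\lambda$-measure at least $1-r2^{1-n}$. Hence $\Pi_n(T_n^y)\to1$ for almost every $y$. The exceptional set belongs to $N$, so the convergence holds at $z$. Fix $n$ with $\Pi_n(T_n^z)>1/2$, and put $P_1=\Pi_n$ and $S_1=T_n$.

Enumerate as $D_j$ the dense open subsets of $Q$ in $N$, and as $\dot h_j$ the names of tests in $N$. We construct smooth probability measures $P_j\in N$ satisfying (A.1), and decreasing compact sets $S_j\in N$, such that
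$$P_j(S_j^z)>1/2.$$

Given $P_j$ and $S_j$, let $D$ consist of the members of $D_j$ that read $\dot h_j$. Apply Lemma A.1 inside $N$, to the $j$-th moment and with $\varepsilon=2^{-j-i}$, $i=1,2,\dots$ This gives a sequence of measures $P^{(i)}$ with $P^{(i)}(S_j^y)\to P_j(S_j^y)$ for almost every $y$, and so for $y=z$. Choose one of them as $P_{j+1}$ so that $P_{j+1}(S_j^z)>1/2$. It is concentrated on a finite disjoint union $L_j$ of members of $D\cap N$.

The condition $L_j$ reads $\dot h_j$ by a family of tests $(h_\nu)\in N$. By Borel–Cantelli and Fubini,
$$P_{j+1}\{\nu\in L_j: y\in h_\nu(k)\text{ for infinitely many }k\}=0$$
for almost every $y$, and so for $y=z$. For a sufficiently large $m$, the compact set
$$S_{j+1}=\{(\nu,y)\in S_j:\nu\in L_j,\ y\notin h_\nu(k)\text{ for all }k\ge m\}$$
therefore satisfies $P_{j+1}(S_{j+1}^z)>1/2$. It belongs to $N$, and the recursion is complete.

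A weak limit point $P_\infty$ is smooth by Lemma A.2. The sets $S_j^z$ are closed and decreasing, so each has $P_\infty$-measure at least $1/2$. Thus $q=\bigcap_jS_j^z$ is a condition below $p$.

Since $q\subseteq L_j$, every $D_j\cap N$ is predense below $q$, so $q$ is $N$-generic. By the choice of $S_{j+1}$, it forces $z$ to avoid all but finitely many terms of $\dot h_j$. So it forces $z$ to be random over $N[G]$. It also forces $\dot f_i(k)=f_i^*(k)$ for $k<n$, and $z\notin\dot f_i(k)$ for $k\ge n$, which gives the required implications. The case $r=0$ shows that $Q$ is proper. $\square$

**Proposition A.7.** *Statement (T) holds in a forcing extension.*

*Proof.* After a preliminary forcing, assume CH. Iterate $Q$, as defined in each intermediate model, $\omega_2$ times with countable support. Write $G_\alpha$ for the generic filter up to stage $\alpha$, put $V_\alpha=V[G_\alpha]$, and let $\nu_\alpha\in V_{\alpha+1}$ be the generic measure added over $V_\alpha$.

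We use the standard properties of such iterations of proper forcings of size continuum [A, G]. Cardinals are preserved, and CH holds in $V_\alpha$ for $\alpha<\omega_2$. No new reals appear at limit stages of uncountable cofinality. Over $V_\alpha$, the remainder of the iteration is again a countable support iteration of $Q$. By Theorem A.5 and Lemma A.6, outer measure one with respect to a non-atomic measure is preserved from each stage to all later stages.

In $V_{\omega_2}$, take data as in (T). By the isomorphism theorem, we may assume that $(Z,\mu)=(2^\omega,\lambda)$. The law $P$ of the random measure is smooth. Its range is analytic, and so is $P$-measurable. Almost all its values are non-atomic, because $M_2P$ vanishes on the diagonal. Choose a compact set $K$ of non-atomic values with $P(K)>0$. It suffices to find $\nu\in K$ with $\nu^*(X)=1$.

The set $K$, the measure $P$ and the densities of its moments are coded by a real. Hence $K$ is a condition in all $V_\alpha$ from some stage on.

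Fix a name $\dot X$ for $X$. For each $\gamma<\omega_2$ there are only $\aleph_1$ reals in $V_\gamma$. So there is $h(\gamma)<\omega_2$ such that:

- every real of $V_\gamma$ has a name $\dot x$ from stage $\gamma$ for which a condition in $G_{h(\gamma)}$ decides whether $\dot x\in\dot X$;
- every compact set of positive $\lambda$-measure coded in $V_\gamma$ meets $X\cap V_{h(\gamma)}$.

Choose $\alpha<\omega_2$ of cofinality $\omega_1$, closed under $h$, and so large that $K$ is a condition from stage $\alpha$ on. The set $Y=X\cap V_\alpha$ consists of the values of those names of reals from stage $\alpha$ that some condition in $G_\alpha$ forces into $\dot X$. Thus $Y\in V_\alpha$. By the second property of $h$, we have $\lambda^*(Y)=1$ in $V_\alpha$.

Any condition of the remaining iteration can be strengthened by placing $K$ at a coordinate beyond its support. By genericity, $\nu_\beta\in K$ for some $\beta\ge\alpha$. In $V_\beta$ we still have $\lambda^*(Y)=1$, so Lemma A.4 gives $\nu_\beta^*(Y)=1$ in $V_{\beta+1}$. As $\nu_\beta$ is non-atomic, this remains true in $V_{\omega_2}$. Hence $\nu_\beta^*(X)=1$. $\square$

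## Concluding questions and remarks

1. By Proposition 5.1, properties (C), (L) and (N) are equivalent in ZFC for spaces on which every measure is concentrated on a sigma-compact set. These include all universally measurable subsets of complete separable spaces.

2. Is the implication (C)$\Rightarrow$(N) equivalent to a familiar statement about sets of reals? Is it compatible with $2^{\aleph_0}>\aleph_2$?

3. Is there a model of ZFC in which exactly one of the implications (C)$\Rightarrow$(L) and (L)$\Rightarrow$(N) holds for all metric spaces?

4. Does Theorem 4.2 remain true for Borel subsets of complete non-separable spaces?
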